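\documentclass[conference]{IEEEtran}
\usepackage{cite,booktabs,amssymb,amsfonts,mathtools,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Pc}{P_{\mathrm{cov}}}

\begin{document}

\title{Optimal Gradient Coding for Heterogeneous Workers with Random Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient coding lets a master recover an exact gradient although some workers straggle. For
heterogeneous workers, an optimal code is known when the speeds are known exactly. In this paper
the speeds are independent random variables with arbitrary, different laws, and we ask how much
data can be handled by a deadline with a given probability. We prove an explicit upper bound on
the success probability of every non-adaptive scheme, whatever its placement, encoding and number
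of messages. The bound has one term per worker, and it holds with equality for repetition codes
with suitably unequal blocks and replication. We then give a group-based code that sends only
plain sums. It meets the bound up to a factor $1+o(1)$ in throughput whenever no worker dominates
and crash probabilities are bounded away from zero. A variant is within a factor $12$ of optimal
for every cluster. For $m$ comparable workers that may crash and send at most $J$ messages each,
the optimal time per unit of data is $(\ln m-\ln\ln m+O(1))/\sum_i\rho_{i,J}$, where $\rho_{i,J}$
is the largest area of a $J$-step staircase under the negative log-distribution function of the
speed of worker $i$.
\end{abstract}

\section{Introduction}
Training on a large dataset is usually spread over a cluster. Each worker computes the gradient
on a part of the data, and a master adds up the results. An iteration cannot end before every
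part has been reported, so a few slow or failed workers delay all the others. Gradient coding
\cite{tandon} removes this dependence by giving each part to several workers.

Wang, Guo, Tang, Li and Li \cite{wang} adapted gradient coding to heterogeneous clusters. Suppose
that worker $W_i$ has speed $c_i$ and that at most $s$ of the $m$ workers fail. They showed that
the best worst-case time for $k$ units of data is
\begin{equation}\label{eq:old}
  \frac{(s+1)k}{\sum_{i}c_i},
\end{equation}
provided that no worker would need more than the whole dataset. Their code makes $s+1$ copies of
each data partition and sets loads proportional to speeds. They also pointed out that speeds
fluctuate and cannot be measured exactly. For this case they added a group-based variant that can
often decode earlier, and showed its advantage by experiments. The question behind that variant
remained: what replaces (\ref{eq:old}) when the speeds are random, and which code attains it?

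The difficulty lies in the converse. Placements may overlap in any pattern, loads may differ by
orders of magnitude, and workers may report partial results. We show that one inequality covers
all of these possibilities and separates into one term per worker.

We obtain the following results.
\begin{itemize}
  \item We bound the success probability of every strategy, assuming only that the workers are
  independent (Theorem~\ref{tm:main}). The bound is attained exactly by a family of heterogeneous
  repetition codes (Theorem~\ref{tm:equal}). In contrast to (\ref{eq:old}), their replication is
  not uniform: small blocks are protected more strongly than large ones.
  \item We construct a code that asymptotically meets the bound for any number of messages and
  any amount of heterogeneity, provided that no worker dominates and each can crash with
  non-negligible probability (Theorem~\ref{tm:opt}). Without the crash condition, our guarantee
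  is a factor $2+o(1)$.
  \item In every cluster of independent workers, no encoding and no pattern of overlaps gains
  more than a factor $12$ in throughput over sending and adding plain sums
  (Theorem~\ref{tm:twelve}).
  \item We find the analogue of (\ref{eq:old}) for large clusters, including its second-order
  term (Theorem~\ref{tm:large}). This also solves, asymptotically, the heterogeneous completion
  time problem of Li et al.~\cite{li}, whose bounds were a logarithmic factor apart.
\end{itemize}

Section~II reviews related work and Section~III formulates the problem. Section~IV proves the
bound and Section~V presents the code. Section~VI evaluates both on large clusters, and
Section~VII concludes.

\section{Related Work}
One line of work bounds the number of stragglers in advance. It includes the fractional and cyclic
repetition codes of \cite{tandon}, the heterogeneous codes of \cite{wang}, and the optimal
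communication cost for arbitrary placements \cite{jahani}. Partial results are exploited in
\cite{rama}, where the order of computation is optimized for a worst-case count of processed
partitions.

A second line considers random stragglers among identical workers. Wang, Liu and Shroff
\cite{wls} showed that fractional repetition has asymptotically minimum load for exact recovery
with high probability. Behrouzi-Far and Soljanin \cite{bfs} found it faster than certain
overlapping placements, and describe the general placement problem as hard. In storage systems, Yu
and Gibbons \cite{yu} studied the best and worst replica placements using Janson's inequality.

The closest work is that of Li et al.~\cite{li}, who pose the problem of minimizing the expected
time for heterogeneous workers to cover $k$ examples. They bound it below by the time to receive
$k$ results, and above by the time to receive on the order of $k\log k$ results. Amiri and
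G\"und\"uz \cite{amiri} pose a related problem with many messages per worker. They give two
schedules and a lower bound that is evaluated by simulation. For linear tasks, where the data
itself can be encoded, asymptotically optimal loads maximize each worker's expected output
\cite{hcmm}. Our solution also separates over workers, with a different objective. Unequal
straggling probabilities have also been studied for approximate recovery \cite{song}.

Our tools have the following sources. For equal loads, sharp covering bounds follow from the
inequalities of Shearer \cite{cgfs} and Finner \cite{finner}; see also \cite{glss}. Applied
directly, they are weak for unequal loads. If one worker holds all the data, they give nothing
better than the probability of covering a single point. The first step of Lemma~\ref{lem:cover}
is the usual inductive proof of Finner's inequality with one exponent per worker, as in the
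mixed-norm H\"older inequality \cite{bp}. The new ingredient is the potential of
Lemma~\ref{lem:potential}, which turns the resulting nested expression into a sharp sum over
workers. Our grouping rule adapts next-fit bin covering \cite{assmann}.

\section{Problem Formulation}

\subsection{The Framework}
A master is connected to workers $W_1,\ldots,W_m$. We represent the dataset by an interval
$\mathcal D=(0,k]$ and write $|\cdot|$ for length. A strategy cuts $\mathcal D$ into finitely many
data partitions, which are intervals of any positive sizes. Each partition has a partial gradient,
which can be any vector, and the master wants their sum $\mathbf g$.

Fix a deadline. Let $X_i\ge0$ be the amount of data that $W_i$ can process and report by then. We
assume that $X_1,\ldots,X_m$ are independent and that their laws are known. For example,
$X_i=c_it$ if the deadline is $t$ and the speed $c_i$ is random. A crash is the event $X_i=0$. The
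\emph{weight} of $W_i$ at position $z>0$ is
\begin{equation*}
  w_i(z)=-\ln\Pr(X_i<z)\in[0,\infty],
\end{equation*}
which is nonincreasing in $z$.

\subsection{Gradient Coding Strategy}
A \emph{$J$-message strategy} $\B$, where $J\in\{1,2,\ldots,\infty\}$, gives $W_i$ a fixed finite
list of $J_i\le J$ disjoint segments. Each segment is a union of partitions. The cumulative sizes
\begin{equation*}
  0=n_{i,0}<n_{i,1}<\cdots<n_{i,J_i}
\end{equation*}
define the \emph{checkpoints} $n_{i,1},\ldots,n_{i,J_i}$. The $j$-th message of $W_i$ is any
function, of any length, of the partial gradients in its first $j$ segments. It arrives in time if
and only if $X_i\ge n_{i,j}$. The linear codes of \cite{tandon,wang} are one-message strategies.

Let $P(\B)$ be the probability that the messages that arrive determine $\mathbf g$. Let $\Pc(\B)$
be the probability that the corresponding segments cover $\mathcal D$. If a partition is not
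covered, then changing its gradient changes $\mathbf g$ and no received message. Hence
$P(\B)\le\Pc(\B)$.

A \emph{group code} cuts $\mathcal D$ into disjoint blocks and gives each block to a group $G$ of
workers. We write $d_G$ for the size of the block. Each worker reports the plain sum over each of
its blocks, and the master adds one copy per block. This is fractional repetition \cite{tandon}
with unequal blocks and groups. (For $J=1$, choosing one member from each of our groups gives what
\cite{wang} calls a group.)

If the block of $G$ ends by position $z_i$ in the list of each $W_i\in G$, we say that $G$ has
weight $\omega_G=\sum_{W_i\in G}w_i(z_i)$. The block is then missed with probability at most
$e^{-\omega_G}$. Harris's inequality \cite{harris} states that events which are increasing in
independent variables satisfy $\Pr(\bigcap_a\mathcal E_a)\ge\prod_a\Pr(\mathcal E_a)$. Therefore a
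group code has
\begin{equation}\label{eq:group}
  P(\B)\ge\prod_G\bigl(1-e^{-\omega_G}\bigr).
\end{equation}
Deleting or shrinking blocks only moves checkpoints earlier. It thus gives a group code for a
smaller dataset, in which the remaining weights are still valid.

\subsection{Problem Formulation}
Given a failure probability $\delta\in(0,1)$, we seek the optimal throughput
\begin{equation*}
  k_J^*(\delta)=\sup\{k:\text{some $J$-message $\B$ has }P(\B)\ge1-\delta\}.
\end{equation*}
When $X_i=c_it$, rescaling shows that the shortest deadline for $k$ units of data is
$k/k_J^*(\delta)$, with $k_J^*$ computed at $t=1$. Table~\ref{tab:symbols} lists the main symbols.

\begin{table}[htbp]
\centering
\caption{Symbols}\label{tab:symbols}
\begin{tabular}{ll}
\toprule
Symbol & Definition\\
\midrule
$m$, $k$, $J$ & Workers, data size, messages per worker\\
$X_i$, $w_i$ & Progress and weight function of $W_i$\\
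$\delta$, $\lambda$ & Failure probability, $\lambda=-\ln(1-\delta)$\\
$d_G$, $\omega_G$ & Block size and weight of group $G$\\
$\alpha$, $\Lambda$ & The functions in (\ref{eq:alpha})\\
$v_i(\theta)$ & Value of $W_i$, see (\ref{eq:value})\\
$K_J(\delta)$ & Upper bound on $k_J^*(\delta)$, see (\ref{eq:K})\\
\bottomrule
\end{tabular}
\end{table}

\section{Heterogeneity-aware Covering Bound}
We first bound the probability that independently retained sets cover a space. We then apply this
bound to gradient codes and show that it is tight.

\subsection{The Bound}
The function $\varphi(a)=(1+a)\ln(1+a)-a\ln a$ is an increasing bijection of $[0,\infty)$, with
$\varphi'(a)=\ln(1+1/a)$. Define
\begin{equation}\label{eq:alpha}
  \alpha=\varphi^{-1},\qquad \Lambda(y)=\ln\bigl(1+1/\alpha(y)\bigr).
\end{equation}
These functions have the following properties.
\begin{itemize}
  \item (P1): $\Lambda$ decreases from $\infty$ to $0$, and $\alpha'=1/\Lambda$.
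  \item (P2): $1-e^{-\Lambda(y)}=1/(1+\alpha(y))$, and
  $y=\ln(1+\alpha(y))+\alpha(y)\Lambda(y)$.
  \item (P3): $\ln(1+\alpha(y))/y$ is nondecreasing and at most $1$.
\end{itemize}
The first two follow from the definitions. For (P3), the derivative of $\ln(1+\alpha(y))$ is the
reciprocal of $(1+\alpha)\ln(1+1/\alpha)$, which decreases in $\alpha$. So $\ln(1+\alpha(y))$ is
convex and vanishes at $0$. It is at most $y$ by (P2).

\begin{lemma}\label{lem:potential}
For $y>0$ let $p_y(z)=\alpha(y)/(e^{yz}-1)$ and
\begin{equation*}
  H_y(u)=\int_0^u\min\{1,p_y(z)\}\,dz .
\end{equation*}
\begin{itemize}
  \item[(a)] $H_y(u)\le u$ and $H_y(\infty)=1$.
  \item[(b)] If $y\le y'$, then $H_y(u)\le H_{y'}(u)$ for all $u$.
  \item[(c)] If $0<u'\le u$ and $1-e^{-yu'}=e^{-w}(1-e^{-yu})$, then
  $H_y(u')\ge H_y(u)-w\alpha(y)/y$.
\end{itemize}
\end{lemma}
\begin{proof}
An antiderivative of $p_y$ is $\frac{\alpha(y)}{y}\ln(1-e^{-yz})$. Since
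$H_y(u)-H_y(u')\le\int_{u'}^up_y$, this gives (c).

The first part of (a) is clear. The function $p_y$ is decreasing and equals $1$ at
$z=\ln(1+\alpha(y))/y$. Splitting the integral there and using (P2), we get
\begin{equation*}
  H_y(\infty)=\frac{\ln(1+\alpha(y))}{y}+\frac{\alpha(y)\Lambda(y)}{y}=1 .
\end{equation*}

For (b), note that $\frac{d}{dz}\ln(e^{yz}-1)=y/(1-e^{-yz})$ increases with $y$. Hence
$p_y(z)/p_{y'}(z)$ is nondecreasing in $z$. So there is $z_0\in[0,\infty]$ such that
$p_y\le p_{y'}$ before $z_0$ and $p_y\ge p_{y'}$ after it. The difference $H_{y'}-H_y$ is
therefore nondecreasing before $z_0$ and nonincreasing after it. It vanishes at $0$ and, by (a),
at $\infty$. Thus it is nonnegative.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $E_1,\ldots,E_N$ be measurable subsets of a finite measure space $(\Omega,\mu)$. Retain each
$E_j$ independently with probability $1-e^{-\omega_j}$, where $0\le\omega_j<\infty$. Then the
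retained sets cover $\Omega$ with probability at most
\begin{equation*}
  \exp\Bigl(-\mu(\Omega)+\sum_{j=1}^N\omega_j\,\alpha(\mu(E_j))\Bigr).
\end{equation*}
\end{lemma}
\begin{proof}
Let $y_j=\mu(E_j)$. Sets of measure zero can be removed both from the list and from $\Omega$, and
the case $N=0$ is trivial. So we may order the sets such that $0<y_1\le\cdots\le y_N$. We first
replace the covering event by a recursion at each point, and then bound the recursion.

Let $f_j(z)=-\ln(1-e^{-\omega_j}+e^{-\omega_j-z})$. This function is concave and $f_j(0)=0$. Fix
$M>0$, put $u_0(x)=M$ for $x\in\Omega$, and define
\begin{equation*}
  u_j(x)=\begin{cases}
    f_j(y_ju_{j-1}(x))/y_j,& x\in E_j,\\
    u_{j-1}(x),& x\notin E_j.
  \end{cases}
\end{equation*}
Let $U_j$ be the set of points not covered by the retained sets among $E_{j+1},\ldots,E_N$, and
let $Z_j=\exp(-\int_{U_j}u_j\,d\mu)$. Averaging over whether $E_j$ is retained gives
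\begin{multline*}
  -\ln\mathbb E[Z_{j-1}\mid U_j]\\
  =\int_{U_j\setminus E_j}u_{j-1}\,d\mu+f_j\Bigl(\int_{U_j\cap E_j}u_{j-1}\,d\mu\Bigr).
\end{multline*}
Apply Jensen's inequality to the function $y_ju_{j-1}\mathbf 1_{U_j}$ and the probability measure
$\mu/y_j$ on $E_j$. It shows that the last term is at least $\int_{U_j\cap E_j}u_j\,d\mu$. Hence
$\mathbb EZ_{j-1}\le\mathbb EZ_j$. Now $Z_0=1$ whenever $\Omega$ is covered, and $U_N=\Omega$.
Therefore
\begin{equation}\label{eq:holder}
  \Pr(\Omega\text{ is covered})\le\exp\Bigl(-\int_\Omega u_N\,d\mu\Bigr).
\end{equation}

For $x\in E_j$, the recursion says that
$1-e^{-y_ju_j(x)}=e^{-\omega_j}(1-e^{-y_ju_{j-1}(x)})$. Put $y_0=y_1$. Since the $y_j$ are sorted,
parts (c) and (b) of Lemma~\ref{lem:potential} give, for every $x$,
\begin{equation*}
  H_{y_j}(u_j(x))\ge H_{y_{j-1}}(u_{j-1}(x))
  -\mathbf 1_{E_j}(x)\frac{\omega_j\alpha(y_j)}{y_j}.
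\end{equation*}
Sum over $j$, use $u_N\ge H_{y_N}(u_N)$, and integrate over $x$. We obtain
\begin{equation*}
  \int_\Omega u_N\,d\mu\ge H_{y_1}(M)\,\mu(\Omega)-\sum_j\omega_j\alpha(y_j).
\end{equation*}
Substitute this in (\ref{eq:holder}) and let $M\to\infty$, so that $H_{y_1}(M)\to1$.
\end{proof}

Given the checkpoints of $W_i$, define the staircase $\bar w_i(z)=w_i(n_{i,j})$ for
$z\in(n_{i,j-1},n_{i,j}]$, with $\bar w_i(z)=0$ beyond the last checkpoint. For $\theta>0$, the
\emph{value} of $W_i$ is
\begin{equation}\label{eq:value}
  v_i(\theta)=\int_0^\infty\min\Bigl\{1,\frac{\bar w_i(z)}{\Lambda(\theta z)}\Bigr\}\,dz .
\end{equation}
It depends neither on the placement nor on the other workers. Our main result is the following.

\begin{theorem}\label{tm:main}
For every strategy $\B$ and every $\theta>0$,
\begin{equation}\label{eq:main}
  P(\B)\le\Pc(\B)\le\exp\Bigl(\theta\sum_{i=1}^mv_i(\theta)-\theta k\Bigr).
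\end{equation}
\end{theorem}
\begin{proof}
Lay the data of $W_i$ end to end in the order of its list, so that its points correspond to the
positions $z\in(0,n_{i,J_i}]$. Let $A_i=\{z:\bar w_i(z)\ge\Lambda(\theta z)\}$. Remove from
$\mathcal D$ every point that has a position in $A_i$ for some $i$, and call the rest $\Omega$.
Then $|\Omega|\ge k-\sum_i|A_i|$, and covering $\mathcal D$ requires covering $\Omega$.

Next we replace each worker by independent sets. Write $w_{i,j}=w_i(n_{i,j})$ and
$w_{i,J_i+1}=0$. The segments with $w_{i,j}=\infty$ come first in the list and have been removed
entirely. For every other $j$, let $E_{i,j}$ be the part of $\Omega$ in the first $j$ segments of
$W_i$. Retain these sets independently, with parameters $\omega_{i,j}=w_{i,j}-w_{i,j+1}$. The
probability that no $E_{i,j'}$ with $j'\ge j$ is retained is $e^{-w_{i,j}}=\Pr(X_i<n_{i,j})$. As
the sets are nested, their retained union has the same law as the part of $\Omega$ reported by
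$W_i$.

We have $|E_{i,j}|\le|(0,n_{i,j}]\setminus A_i|$. The integral of an increasing function over a set
of given length is smallest on an initial interval. By (P1), therefore,
\begin{equation*}
  \alpha(\theta|E_{i,j}|)=\int_0^{|E_{i,j}|}\frac{\theta\,dz}{\Lambda(\theta z)}
  \le\int_{(0,n_{i,j}]\setminus A_i}\frac{\theta\,dz}{\Lambda(\theta z)} .
\end{equation*}
For $z\notin A_i$, the sum of $\omega_{i,j}$ over all $j$ with $n_{i,j}\ge z$ is $\bar w_i(z)$.
Lemma~\ref{lem:cover} with $\mu=\theta|\cdot|$ now gives
\begin{equation*}
  \frac{\ln\Pc(\B)}{\theta}\le-k+\sum_i\Bigl(|A_i|
  +\int_{z\notin A_i}\frac{\bar w_i(z)}{\Lambda(\theta z)}\,dz\Bigr).
\end{equation*}
The $i$-th summand is $v_i(\theta)$.
\end{proof}

Let $V_J(\theta)=\sum_i\sup v_i(\theta)$, where each supremum is over the choices of at most $J$
checkpoints for that worker alone. With $\lambda=-\ln(1-\delta)$, Theorem~\ref{tm:main} yields
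\begin{equation}\label{eq:K}
  k_J^*(\delta)\le K_J(\delta):=\inf_{\theta>0}\Bigl(V_J(\theta)+\frac\lambda\theta\Bigr).
\end{equation}

\subsection{Tightness}
\begin{theorem}\label{tm:equal}
Suppose that a one-message group code satisfies, for some $\theta>0$ and every group $G$,
\begin{equation}\label{eq:balance}
  \sum_{W_i\in G}w_i(d_G)=\Lambda(\theta d_G).
\end{equation}
Then (\ref{eq:main}) holds with equality. Consequently, the code has the largest success
probability among all one-message strategies with the same loads and the same $k$. If also
$\sum_iv_i(\theta)=V_J(\theta)$, it has the largest success probability among all $J$-message
strategies for this $k$.
\end{theorem}
\begin{proof}
For $W_i\in G$ and $z\le d_G$ we have $w_i(d_G)\le\Lambda(\theta z)$. Hence
$\theta v_i(\theta)=w_i(d_G)\alpha(\theta d_G)$. By (P2), the exponent in (\ref{eq:main}) is
\begin{equation*}
  \sum_G\bigl(\alpha(\theta d_G)\Lambda(\theta d_G)-\theta d_G\bigr)
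  =\sum_G\ln\bigl(1-e^{-\Lambda(\theta d_G)}\bigr),
\end{equation*}
which matches (\ref{eq:group}). Both optimality claims follow by applying Theorem~\ref{tm:main} to
a competing strategy with the same $\theta$.
\end{proof}

Any block sizes satisfy (\ref{eq:balance}) for suitable laws. In particular, the case of a single
block shows that the function $\alpha$ in Lemma~\ref{lem:cover} cannot be lowered at any point.

\begin{example}
Let $X_i=c_i$ with probability $0.9$ and $X_i=0$ otherwise. There are $2a$ fast workers with
$c_i=\varphi(1/99)$ and $3b$ slow workers with $c_i=\varphi(1/999)$, a speed ratio of about $7.1$.
Form pairs of fast workers and triples of slow workers, each with a block of size $c_i$. Then
(\ref{eq:balance}) holds with $\theta=1$. Moreover $\bar w_i=w_i$, so every value is as large as
possible. Hence no strategy for this dataset, with any number of messages, has success probability
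above $0.99^a\,0.999^b$. This optimal code stores some data twice and other data three times.
\end{example}

For identical workers in equal groups, (\ref{eq:balance}) can be solved for $\theta$ at every
deadline at which the weight is positive and finite. So fractional repetition has the
stochastically smallest completion time among one-message strategies with its loads. This special
case can also be derived from \cite{finner}.

\section{Group-based Coding Scheme}
Condition (\ref{eq:balance}) suggests a design for general clusters. Each worker chooses the
checkpoints that maximize its own value. Segments of similar size are then collected until their
total weight reaches a threshold.

\subsection{The Design}
An \emph{item} is a slot in the list of a worker $W_i$. It has a length $d$ and a weight
$\omega=w_i(z)$, where $z$ is the position at which the slot ends. Alg.~\ref{alg:group} groups
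items that belong to distinct workers. Each group receives a new block, which fits into the slots
of all its members. Unused slots are skipped.

\begin{algorithm}[htbp]
\caption{Form Groups}\label{alg:group}
\textbf{Input:} items $(d_a,\omega_a)$, a nonincreasing threshold $\tau>0$\\
\textbf{Output:} disjoint groups with $\omega_G\ge\tau(d_G)$
\begin{algorithmic}[1]
  \For{each item $a$ with $\omega_a\ge\tau(d_a)$}
    \State output the group $\{a\}$ with block size $d_a$
  \EndFor
  \State $G=\emptyset$
  \For{each other item $a$, by nonincreasing length}
    \State add $a$ to $G$
    \If{the total weight of $G$ is at least $\tau(d_a)$}
      \State output $G$ with $d_G=d_a$, and set $G=\emptyset$
    \EndIf
  \EndFor
  \State discard $G$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:group}
Suppose that all lengths are at most $\sigma$, and that each item has either
$\omega_a\ge\tau(d_a)$ or $\omega_a\le\eta\tau(d_a)$, where $\eta\ge0$. (This always holds for
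$\eta=1$.) Then Alg.~\ref{alg:group} gives
\begin{equation*}
  \sum_a\int_0^{d_a}\min\Bigl\{1,\frac{\omega_a}{\tau(z)}\Bigr\}dz\le\sigma+(1+\eta)\sum_Gd_G .
\end{equation*}
\end{lemma}
\begin{proof}
An item of the first loop contributes at most $d_G$. An item that closes a group in the second
loop contributes at most $d_a\omega_a/\tau(d_a)\le\eta d_G$.

Now consider the non-closing items of one group of the second loop, possibly the discarded one.
Those of length at least $z$ form an initial run. If $a$ is the last of them, their total weight
is less than $\tau(d_a)\le\tau(z)$. So their integrands sum to at most $1$ at every $z$, and
together they contribute at most the length of the first item of the group. This length is at most
$\sigma$ for the first group, and otherwise at most the block size of the preceding group.
\end{proof}

A worker with several checkpoints must not appear twice in one group. We ensure this by rounding
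the checkpoints to a geometric grid and treating each level of the grid separately.

\begin{lemma}\label{lem:levels}
Fix checkpoints that are all at most $\sigma$. Let $\theta>0$, $L=\Lambda(\theta\sigma)$,
$0<\varepsilon\le1$ and $\Delta\ge0$. Let $\eta=1$, or $\eta=\min\{1,h/L\}$ if all $w_i\le h$.
There is a group code, with no more messages per worker than checkpoints, whose size
$S=\sum_Gd_G$ satisfies
\begin{equation}\label{eq:levels}
  \sum_iv_i(\theta)\le(1+\varepsilon)\Bigl(1+\frac\Delta L\Bigr)
  \Bigl(\frac\sigma\varepsilon+(1+\eta)S\Bigr).
\end{equation}
Moreover, for each group there is an $\ell\le\sigma$ with
\begin{equation}\label{eq:scale}
  \frac{\varepsilon\ell}4\le d_G\le\frac{\ell}{1+\varepsilon},\qquad
  \omega_G\ge\Lambda(\theta\ell)+\Delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma=1+\varepsilon$ and $\ell_r=\sigma\gamma^{-r}$ for $r\ge0$. Say that $W_i$ occupies
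level $r$ if it has a checkpoint in $(\ell_{r+1},\ell_r]$. For such a level let $\ell'=\ell_{r'}$,
where $r'>r$ is the next level occupied by $W_i$, and let $\ell'=0$ if there is none. Give $W_i$ an
item of length $d=(\ell_r-\ell')/\gamma$. Then $\varepsilon\ell_r/4\le d\le\ell_{r+1}$.

List the items of $W_i$ by decreasing $r$. The lengths telescope, so the item of level $r$ ends at
$\ell_{r+1}$ and has weight $\omega=w_i(\ell_{r+1})$. Run Alg.~\ref{alg:group} on the items of each
level $r$, with the constant threshold $\tau_r=\Lambda(\theta\ell_r)+\Delta$. This gives
(\ref{eq:scale}) with $\ell=\ell_r$.

The intervals $(\ell',\ell_r]$ of $W_i$ cover $(0,n_{i,J_i}]$. On such an interval
$\bar w_i(z)\le\omega$, because $W_i$ has no checkpoint in $(\ell',\ell_{r+1}]$. Also
$\Lambda(\theta z)\ge\Lambda(\theta\ell_r)\ge\tau_r/(1+\Delta/L)$, since
$\Lambda(\theta\ell_r)\ge L$. So the interval contributes at most
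\begin{equation*}
  \gamma\,(1+\Delta/L)\,d\min\{1,\omega/\tau_r\}
\end{equation*}
to $v_i(\theta)$. Apply Lemma~\ref{lem:group} at each level, with length bound $\ell_{r+1}$. Since
$\sum_{r\ge0}\ell_{r+1}=\sigma/\varepsilon$, summing over the levels gives (\ref{eq:levels}).
\end{proof}

\subsection{Optimality}
\begin{theorem}\label{tm:opt}
Let $K=K_J(\delta)\in(0,\infty)$, and suppose that $X_i\le\sigma K$ for all $i$, where $\sigma<1$
and
\begin{equation*}
  L:=-\ln\bigl(1-e^{-\lambda\sigma}\bigr)\ge1 .
\end{equation*}
Let $\eta=\min\{1,h/L\}$ if every worker crashes with probability at least $e^{-h}$, and $\eta=1$
if no such bound is assumed. Then
\begin{equation}\label{eq:opt}
  \frac K{1+\eta}\Bigl(1-2\sqrt\sigma-\frac{2+\ln(4L)}L\Bigr)\le k_J^*(\delta)\le K,
\end{equation}
and the lower bound is achieved by a group code.
\end{theorem}
\begin{proof}
The upper bound is (\ref{eq:K}). Choose the unit of data so that $K=1$, and choose $\theta$ with
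$\Lambda(\theta\sigma)=L$. By (P2), $\ln(1+\alpha(\theta\sigma))=\lambda\sigma$ and
\begin{equation*}
  \theta\sigma=\lambda\sigma+\alpha(\theta\sigma)L\ge\lambda\sigma(1+L).
\end{equation*}
Hence $V_J(\theta)\ge1-\lambda/\theta>1-1/L$. Pick checkpoints with
$\sum_iv_i(\theta)\ge1-1/L$, and delete those above $\sigma$, which have weight $0$.

Apply Lemma~\ref{lem:levels} with $\varepsilon=\max\{\sqrt\sigma,1/L\}$ and
$\Delta=\ln(4/\varepsilon)$. By (\ref{eq:levels}),
\begin{align*}
  (1+\eta)S&\ge1-\frac1L-\varepsilon-\frac\Delta L-\frac\sigma\varepsilon\\
  &\ge1-2\sqrt\sigma-\frac{2+\ln(4L)}L .
\end{align*}
If $S>1$, delete groups until $1-\sigma<S\le1$. The last inequality remains true.

It remains to check the success probability. For $\ell\le\sigma$, (P3) gives
$\ln(1+\alpha(\theta\ell))\le\lambda\ell$, that is,
$e^{-\Lambda(\theta\ell)}\le1-e^{-\lambda\ell}$. By (\ref{eq:scale}) and the concavity of
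$1-e^{-z}$,
\begin{equation*}
  e^{-\omega_G}\le\frac\varepsilon4\bigl(1-e^{-\lambda\ell}\bigr)
  \le1-e^{-\lambda\varepsilon\ell/4}\le1-e^{-\lambda d_G}.
\end{equation*}
By (\ref{eq:group}), the code succeeds with probability at least $e^{-\lambda S}\ge1-\delta$.
\end{proof}

For $\delta\le1/2$ we have $L\ge\ln(1/\sigma)$. So the ratio of the two sides of (\ref{eq:opt})
tends to $1$ when $\sigma\to0$ and $h=o(\ln(1/\sigma))$. The convergence is uniform in $m$, $J$,
$\delta\le1/2$ and the laws, and needs no bound on the ratio between speeds.

The next result also allows dominant workers and unbounded speeds.

\begin{theorem}\label{tm:twelve}
For any independent $X_i$ and any $J$-message strategy $\B$ for data size $k$, there is a
$J$-message strategy for data size $k/12$ with success probability at least $P(\B)$, in which every
message is a plain sum and the master decodes by adding messages.
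\end{theorem}
\begin{proof}
Let $k=1$ and $\sigma=1/12$. Call a checkpoint large if it exceeds $\sigma$, and let $\mathcal E$
be the event that no worker reaches a large checkpoint. If $\Pr(\mathcal E)=0$, give the whole new
dataset to every worker. Otherwise the $X_i$ remain independent given $\mathcal E$. Let $P'$ be the
conditional probability that $\B$ covers the data, so that $1-P(\B)\ge\Pr(\mathcal E)(1-P')$.

We build a group code of size $\sigma$, with conditional success probability at least $P'$, from
the conditional laws and the checkpoints that are not large. If $P'=0$, no groups are needed. If
$P'=1$, then by independence every partition lies in a segment that arrives surely. These segments
have total length at least $1$, and we give them disjoint blocks.

If $0<P'<1$, put $\theta=-2\ln P'$. Theorem~\ref{tm:main} gives $\sum_iv_i(\theta)\ge1/2$.
Lemma~\ref{lem:levels} with $\varepsilon=\eta=1$ and $\Delta=0$ gives $1/2\le2(\sigma+2S)$, so
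$S\ge\sigma$. Every block has size at most $\sigma/2$. We can therefore keep a set of groups whose
total size lies in $[\sigma,1/8]$. By (\ref{eq:scale}), (P2) and (P3),
\begin{equation*}
  1-e^{-\omega_G}\ge e^{-\theta\ell}\ge e^{-4\theta d_G}.
\end{equation*}
So the kept groups all succeed with conditional probability at least $e^{-\theta/2}=P'$. Shrink
their blocks to total size $\sigma$.

Finally, each worker that had a large checkpoint has a message to spare. After its blocks, it
processes the rest of the new dataset and reports the sum. Outside $\mathcal E$, one of these
workers has $X_i>\sigma$, and its messages add up to $\mathbf g$. The new strategy thus fails with
probability at most $\Pr(\mathcal E)(1-P')$.
\end{proof}

\section{Performance Evaluations}
We now evaluate the optimum analytically for clusters of many comparable workers. Define the
\emph{effective throughput} of $W_i$ as the largest area under its staircase,
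\begin{equation*}
  \rho_{i,J}=\sup\sum_j(n_{i,j}-n_{i,j-1})\,w_i(n_{i,j}),
\end{equation*}
over at most $J$ checkpoints, and let $R_J=\sum_i\rho_{i,J}$. In particular,
\begin{equation*}
  \rho_{i,1}=\sup_{z>0}z\,w_i(z),\qquad\rho_{i,\infty}=\int_0^\infty w_i(z)\,dz .
\end{equation*}

\subsection{Large Clusters}
\begin{theorem}\label{tm:large}
Fix $\delta$ and $J$, suppose that all $X_i\le1$, and let $m\to\infty$.
\begin{itemize}
  \item[(a)] Suppose that each worker crashes with probability at least $e^{-h}$ and that
  $R_J\ge am$, for constants $a,h>0$. If $J$ is finite, then
  \begin{equation*}
    k_J^*(\delta)=\frac{R_J}{\ln m-\ln\ln m+O(1)} .
  \end{equation*}
  If $J=\infty$, the denominator is $\ln m+O(\ln\ln m)$.
  \item[(b)] Suppose instead that the laws come from a fixed finite list, each with
  $0<\rho_{i,J}<\infty$. Then $k_J^*(\delta)=(1+o(1))R_J/\ln m$.
\end{itemize}
In each case group codes achieve the stated throughput.
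\end{theorem}
\begin{proof}
Let $L_0=\ln m-\ln\ln m$ and choose $\theta$ with $\Lambda(\theta)=L_0$. Since $\bar w_i$ vanishes
beyond $1$, we have $V_J(\theta)\le R_J/L_0$. By (P2), $\theta\ge L_0e^{-L_0}=L_0(\ln m)/m$. In
both cases $R_J=\Omega(m)$, so (\ref{eq:K}) gives
\begin{equation*}
  k_J^*(\delta)\le\frac{R_J}{L_0}\Bigl(1+O\Bigl(\frac1{\ln m}\Bigr)\Bigr).
\end{equation*}
This proves all the upper bounds.

For (a) with finite $J$, choose checkpoints in $(0,1]$ with total area $R\ge R_J-1$. Let
$L_1=L_0+\ln(2h/\delta)$. For each $j$, run Alg.~\ref{alg:group} on the $j$-th segments of the
workers, with $\tau(z)=L_1+\ln(1/z)$. For large $m$, an item has $\omega\le h<L_1$. Since
$\int_0^1\ln(1/z)\,dz=1$,
\begin{equation*}
  \int_0^d\frac{\omega\,dz}{\tau(z)}\ge\frac{d\,\omega}{L_1}-\frac h{L_1^2}.
\end{equation*}
By Lemma~\ref{lem:group}, the total size $S$ of the blocks satisfies
\begin{equation*}
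  \Bigl(1+\frac h{L_1}\Bigr)S\ge\frac R{L_1}-\frac{Jmh}{L_1^2}-J,
\end{equation*}
so $S\ge R/(L_0+O(1))$. Each group has weight at least $L_1$, so $SL_1\le R\le hm$. The failure
probability is at most
\begin{equation*}
  \sum_Ge^{-\tau(d_G)}=Se^{-L_1}\le\frac{\delta\ln m}{2L_1}\le\delta .
\end{equation*}

For (a) with $J=\infty$, let $N=\lceil\ln m\rceil$ and use the checkpoints $1/N,2/N,\ldots,1$. As
$w_i$ is monotone and at most $h$, the total area is at least $R_\infty-mh/N$. Group as before,
with the constant threshold $\tau=\ln(mN/\delta)$. There are at most $mN$ groups, so the failure
probability is at most $\delta$. Lemma~\ref{lem:group} gives
$(1+h/\tau)S\ge(R_\infty-mh/N)/\tau-1$, as required.

For (b), fix $\varepsilon\in(0,1)$. Choose for each law finitely many checkpoints with area at
least $(1-\varepsilon)\rho_{i,J}$. Their number and their weights are bounded by constants. The
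construction for finite $J$ used only these bounds and $R=\Omega(m)$, so it applies again. Now let
$\varepsilon\to0$.
\end{proof}

\subsection{Efficiency under Different Speed Laws}
Under the hypotheses of Theorem~\ref{tm:large}(a), with $X_i=c_it$ and finite $J$, the optimal
deadline is
\begin{equation}\label{eq:new}
  \frac{(\ln m-\ln\ln m+O(1))\,k}{\sum_i\rho_{i,J}},
\end{equation}
where $\rho_{i,J}$ is computed from the law of $c_i$. This is the counterpart of (\ref{eq:old}).

\begin{example}
Suppose that $W_i$ has a known speed $c_i$ but crashes with probability $q$. Then
$\rho_{i,J}=c_i\ln(1/q)$ for every $J$. So (\ref{eq:new}) is (\ref{eq:old}) with $s+1$ replaced by
$(\ln m-\ln\ln m+O(1))/\ln(1/q)$.
\end{example}

\begin{example}
If $c_i$ is uniform on $[0,b_i]$, then $\rho_{i,J}=b_ir_J$, where $r_J$ is the value for $b_i=1$.
Fixing the last checkpoint $n$ and rescaling the others gives
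\begin{equation*}
  r_J=\max_{0<n\le1}n\Bigl(\ln\frac1n+r_{J-1}\Bigr)=e^{r_{J-1}-1},\qquad r_0=0 .
\end{equation*}
Also $r_\infty=1$. By Theorem~\ref{tm:large}(b), one, two and three messages yield about $37\%$,
$53\%$ and $63\%$ of the throughput available with unlimited communication.
\end{example}

\begin{example}
In the model of \cite[Sec.~IV]{li}, $W_i$ needs time $n(a_i+\xi_i/\mu_i)$ for load $n$, where
$\xi_i$ is a standard exponential variable. Let the positive pairs $(a_i,\mu_i)$ come from a fixed
finite list. The speeds are bounded, and $w_i(z)=\mu_i\max\{1/z-a_i,0\}$ at $t=1$.

Each step of a staircase has area less than $\mu_i$. All $J$ steps approach this area when
$n_{i,J}\to0$ and $n_{i,j-1}/n_{i,j}\to0$. Hence $\rho_{i,J}=J\mu_i$. By
Theorem~\ref{tm:large}(b), for any fixed $\delta$ and finite $J$ the optimal deadline is
\begin{equation*}
  (1+o(1))\,\frac{k\ln m}{J\sum_i\mu_i}.
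\end{equation*}

Problem $\mathcal P_1$ of \cite{li} asks for the least expected covering time $\mathbb ET$ when
$J=1$. Every placement has $\mathbb ET\ge\delta k/k_1^*(\delta)$, and $\delta$ may be taken
arbitrarily close to $1$. Conversely, disjoint loads proportional to $\mu_i$ give
$\mathbb ET\le k(1+\ln m+\max_ia_i\mu_i)/\sum_i\mu_i$. Therefore
\begin{equation*}
  \min\mathbb ET=(1+o(1))\,\frac{k\ln m}{\sum_i\mu_i}.
\end{equation*}
The same holds with integer loads when $k/m\to\infty$. The logarithmic factor is thus necessary,
and it depends on the number of workers rather than on the number of examples. In this model
replication gives no first-order gain with one message, whereas $J$ messages give a factor $J$.
\end{example}

\section{Conclusion}
We proved a sharp bound on the success probability of gradient coding with independent
heterogeneous workers of random speed. The bound assigns a value to each worker separately. Group
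codes attain it exactly in balanced cases, and asymptotically when no worker dominates and crashes
are not too rare. In large clusters, the speed in (\ref{eq:old}) is replaced by an effective
throughput that depends on the law of the speed and on the number of messages. We have not closed
the factor of up to $2+o(1)$ in Theorem~\ref{tm:opt} for very reliable workers. Correlated speeds
and the reassignment of data during an iteration lie outside our model.

\end{document}
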